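# COERCIVITY CONDITIONS AND HOLES IN THE RANGES OF ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the coercivity conditions of Khatibzadeh and Rezaei for the inclusion $y\in Ax$, with $A$ m-accretive, can fail at an isolated value of $y$. In Hilbert spaces a theorem of Rockafellar excludes this. We show that it happens for a uniformly convex, Fréchet differentiable norm on $\ell_2$, arbitrarily close to the usual one. For this norm, a relatively compact set is the complement of the range of an m-accretive operator if and only if it is a $G_\delta$ set. For a second uniformly convex norm, a surjective m-accretive operator has an unbounded zero set. Both effects are limited by a seminorm $\kappa$, defined on every Banach space, which vanishes in finite dimensions and for uniformly Gâteaux differentiable norms. If $A$ has dense range, the radius of boundedness of $A^{-1}$ is either identically infinite or 1-Lipschitz for $\kappa$. In the two spaces above, in $\ell_1$ and in $L^1(0,1)$, every nonnegative function which is 1-Lipschitz for $\kappa$ is such a radius.

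**Key Words and Phrases:** m-accretive operator, coercivity condition, range, local boundedness, nonexpansive mapping.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 46B20.

## 1. Introduction

**1.1. Preliminaries.** Throughout, $X\ne\{0\}$ is a real Banach space, $B(y,\rho)$ is an open ball, and $B_N=B(0,N)$. For $x\neq0$ we put
$$J_1(x)=\{f\in X^*:\ \|f\|=1,\ f(x)=\|x\|\}.$$
We identify an operator $A:X\to2^X$ with its graph, and write $D(A)$ and $R(A)$ for its domain and range. It is *accretive* if, whenever $(x,v),(x',v')\in A$ and $x\ne x'$, some $f\in J_1(x-x')$ satisfies $f(v-v')\ge0$. By Kato's lemma [6, Lemma 1.1], this is equivalent to
$$\|x-x'\|\le\|x-x'+\lambda(v-v')\|\qquad\text{for all }(x,v),(x',v')\in A,\ \lambda>0.\tag{1.1}$$
If also $R(I+\lambda A)=X$ for all $\lambda>0$, then $A$ is *m-accretive*, and $(I+A)^{-1}:X\to X$ is nonexpansive. By a theorem of Martin [11], every continuous accretive mapping from $X$ into $X$ is m-accretive.

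The norm is *uniformly Gâteaux differentiable* if, for each $h\in X$,
$$\sup_{\|u\|=1}\big(\|u+sh\|+\|u-sh\|-2\big)=o(s)\qquad(s\downarrow0).\tag{1.2}$$
The space has the *fixed point property* (FPP) if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. Uniformly convex spaces have the FPP [2]. The recent preprint [12] extends this to all reflexive spaces, but our proofs do not depend on it.

**1.2. Some Motivations.** Khatibzadeh and Rezaei [7] introduced two coercivity conditions for an m-accretive operator $A$. Condition (A″) is meant to detect that $A^{-1}(0)$ is nonempty, and (B″) that it is nonempty and bounded. Applied to $A-y$, they become tests for the inclusion
$$y\in Ax.\tag{1.3}$$
We study how the outcome depends on $y$. *If the conditions hold at all $y\neq0$, must they hold at $0$? If (A″) holds at every $y$, must (B″) hold too?*

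*Earlier work.* In a Hilbert space both answers are yes. Rockafellar's theorem [14], applied to $A^{-1}$, shows that if $R(A)$ has interior points, then its interior is convex and $A^{-1}$ is locally bounded there. Related range theorems for accretive operators were obtained under uniform smoothness assumptions by Calvert and Gupta [3] and Reich [13]. Hochart [5, Proposition 2] proved local boundedness of $A^{-1}$ on the interior of $R(A)$ for every finite-dimensional norm. He deduced that, in finite dimensions, a surjective accretive operator has an inverse which is bounded on bounded sets. Lins [10] showed that this last conclusion can fail in infinite dimensions. Our questions concern the exact solutions of (1.3), and we have not found them answered for the separable, reflexive, strictly convex spaces of [7].

*Results.* Both answers are no, even for uniformly convex norms close to the Hilbert norm (Theorem 2.8). In the spaces we use, the range can omit exactly one point, or any prescribed relatively compact $G_\delta$ set (Theorem 2.9). These examples are explained by an inequality valid in all Banach spaces (Theorem 2.2). It gives positive answers whenever a certain seminorm $\kappa$ vanishes (Corollary 2.3); we do not claim the uniformly smooth and finite-dimensional cases of this as new. For operators with dense range on four concrete spaces, the inequality is the only restriction on the radius of boundedness of $A^{-1}$ (Theorem 2.7).

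The idea of deleting a set by means of a weaker, incomplete norm comes from Bessaga's work on diffeomorphisms [1]. Here the deleting map must also be accretive.

**1.3. Coercivity Conditions.** We state the conditions of [7] for (1.3). The quantifiers over $J_1$, which matter only for nonsmooth norms, are made explicit.

**Definition 1.1** Let $A$ be m-accretive and $y\in X$. Each of the following conditions asks for $\rho>0$ and $z\in X$ such that every $x\in D(A)$ with $\|x-z\|>\rho$ admits $\bar x\in D(A)$ with $\|\bar x-z\|<\frac12\|x-z\|$ and with the stated property.

- (A″) For each $v\in Ax$, some $f\in J_1(x-\bar x)$ satisfies $f(v-y)\ge0$.
- (B″) For some $\bar v\in A\bar x$, every $f\in J_1(x-\bar x)$ satisfies $f(\bar v-y)>0$.

We write $\mathcal A$ and $\mathcal B$ for the sets of those $y$ at which (A″) and (B″), respectively, hold.

The next proposition is essentially taken from [7]. We include a proof because the candidate zero in the last step of the existence proof of [7, Theorem 2.1] depends on the test point. We use the FPP in place of that step.

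**Proposition 1.2** *Let $A$ be m-accretive.*

(i) *$\mathcal B\subset\mathcal A$, and $A^{-1}(y)$ is bounded for $y\in\mathcal B$.*

(ii) *$R(A)\subset\mathcal A\subset\bigcup_{N\in\mathbb N}\overline{A(B_N)}$. The three sets coincide if $X$ has the FPP.*

(iii) *If $X$ is strictly convex and $A^{-1}(y)$ is nonempty and bounded, then $y\in\mathcal B$.*

*Proof.* After a translation of $A$, it is enough to consider $y=0$.

(i) Take $x,\bar x,\bar v$ as in (B″), and $v\in Ax$. Some $f\in J_1(x-\bar x)$ satisfies $f(v)\ge f(\bar v)>0$. Thus (A″) holds, and $0\notin Ax$ when $\|x-z\|>\rho$.

(ii) If $A$ has a zero, take it as both $z$ and $\bar x$ to obtain (A″). Now assume (A″), and choose $(x_\lambda,v_\lambda)\in A$ with $x_\lambda+\lambda v_\lambda=z$. If $\|x_\lambda-z\|>\rho$, then $f(z-x_\lambda)\geq0$ for some $f\in J_1(x_\lambda-\bar x)$. Hence $\|x_\lambda-\bar x\|\le\|z-\bar x\|$ and $\|x_\lambda-z\|\le2\|\bar x-z\|$, which is impossible. So $(x_\lambda)$ is bounded and $v_\lambda\to0$ as $\lambda\to\infty$.

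Finally, let $(x_n,v_n)\in A$, $\|x_n\|<N$ and $v_n\to0$. The mapping $T=(I+A)^{-1}$ satisfies $\|Tx_n-x_n\|\le\|v_n\|$. It therefore preserves the nonempty bounded closed convex set $\{x:\limsup_n\|x-x_n\|\le N\}$. Any fixed point of $T$ is a zero of $A$.

(iii) Let $z$ be a zero and $\rho>2\operatorname{diam}A^{-1}(0)$. If $d=\|x-z\|>\rho$, then $x_0=(x+z)/2$ is not a zero. So $x_0=\bar x+\bar v$ with $(\bar x,\bar v)\in A$ and $\bar v\ne0$. The convex function $t\mapsto\|\bar x-z+t\bar v\|$ on $[0,1]$ is minimal at $0$ by (1.1), and is nonconstant by strict convexity. Hence $\|\bar x-z\|<d/2$. For $f\in J_1(x-\bar x)$ we get $f(\bar v)\ge\|x-\bar x\|-\|x-x_0\|>0$. ∎

**Definition 1.3** The *radius of boundedness* of $A^{-1}$ at $y$ is
$$r_A(y)=\sup\{\rho\ge0:\ A^{-1}(B(y,\rho))\text{ is bounded}\}.$$
A sequence of unit vectors $(u_n)$ is *asymptotically orthogonal* if $\liminf_n\|u_n+h\|\ge1$ for every $h\in X$. We put
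$$\kappa(h)=\sup_{(u_n)}\ \inf_{s>0}\ \limsup_n\frac{\|u_n+sh\|-1}{s},$$
where the supremum is over all such sequences. If there are none, we put $\kappa=0$.

The first term is borrowed from infinite-dimensional holomorphy. Equivalently,
$$r_A(y)=\lim_{N\to\infty}\inf\{\|v-y\|:(x,v)\in A,\ \|x\|\ge N\}.$$
So $r_A$ is either identically infinite, or finite and 1-Lipschitz.

For an asymptotically orthogonal sequence, $h\mapsto\limsup_n\|u_n+h\|$ is convex, 1-Lipschitz and minimal at $0$. The infimum over $s$ is its directional derivative at $0$, which is sublinear. Since $(-u_n)$ is also asymptotically orthogonal, $\kappa$ is a seminorm, and $\kappa\le\|\cdot\|$.

**Proposition 1.4** (i) *If $X$ is finite-dimensional or has a uniformly Gâteaux differentiable norm, then $\kappa=0$.*

(ii) *Let $(X,|\cdot|)$ be an infinite $\ell_p$-sum of nonzero finite-dimensional spaces, $1<p<\infty$. Let $q$ be a continuous seminorm which tends to zero along weakly null sequences. For the norm $\|\cdot\|=|\cdot|+q$ we have $\kappa=q$.*

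*Proof.* (i) An asymptotically orthogonal sequence has no cluster point $u$, as one sees by taking $h=-u$. This settles the finite-dimensional case. Under (1.2), the inequality $\liminf_n\|u_n-sh\|\ge1$ gives $\limsup_n\|u_n+sh\|\le1+o(s)$.

(ii) If $u_n\to u$ weakly and $|u_n-u|\to c$, then
$$\|u_n+h\|\to\big(|u+h|^p+c^p\big)^{1/p}+q(u+h).$$
This limit is minimal only at $h=-u$. Passing to subsequences, we see that a sequence of unit vectors is asymptotically orthogonal exactly when it is weakly null. The limit is then $(|h|^p+1)^{1/p}+q(h)$, whose directional derivative at $0$ is $q(h)$. ∎

Taking $q=0$ in (ii) shows that $\kappa$ also vanishes in many nonsmooth infinite-dimensional spaces.

## 2. Main results

We first prove the restrictions that hold in every Banach space, and then construct operators which attain them. Put
$$\Omega=\{y\in\overline{R(A)}:\ r_A(y)>0\}.$$
Part (i) of the following lemma is a continuation argument of a familiar kind; compare Kirk and Schöneberg [8].

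**Lemma 2.1** *Let $A$ be m-accretive and $\rho>0$.*

(i) *If $y\in\overline{R(A)}$ and $\rho<r_A(y)$, then $B(y,\rho)\subset\overline{A(B_N)}$ for some $N$.*

(ii) *If $B(y,\rho)\subset\overline{A(B_N)}$, then $r_A(y)\ge\rho$ and $y\in\mathcal B$.*

(iii) *$\Omega$ is open, $\Omega\subset\mathcal B$, and $\mathcal A\setminus\Omega$ is meagre.*

*Proof.* (i) Let $w\in\Omega$ and $2\|w'-w\|<r_A(w)$. Choose $(x_0,v_0)\in A$ with
$$\delta:=2\|w'-w\|+\|w-v_0\|<r_A(w),$$
and choose $(x_\lambda,v_\lambda)\in A$ with $x_\lambda+\lambda v_\lambda=x_0+\lambda w'$. By (1.1),
$$\lambda\|v_\lambda-w'\|=\|x_\lambda-x_0\|\le\lambda\|w'-v_0\|.$$
Thus $\|v_\lambda-w\|\le\delta$, so $(x_\lambda)$ is bounded and $v_\lambda\to w'$ as $\lambda\to\infty$. This shows that $\overline{R(A)}$ is a neighbourhood of $w$.

Since $r_A>0$ on $B(y,r_A(y))$, the set $\overline{R(A)}$ meets this ball in a nonempty, relatively open and closed subset. It therefore contains the ball. Now take $N$ with $A^{-1}(B(y,\rho))\subset B_N$.

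(ii) Let $\|x\|>4N$ and $\eta>0$. Choose $(\bar x,\bar v)\in A$ with $\|\bar x\|<N$ and $\bar v$ within $\eta$ of $y+\rho x/\|x\|$. Every $f\in J_1(x-\bar x)$ satisfies $f(x)\ge\|x\|-2N$, whence
$$f(\bar v-y)\ge\rho\,(1-2N/\|x\|)-\eta.$$
With $\eta=\rho/4$ this gives (B″), with $z=0$. For $v\in Ax$, accretivity and $\eta\to0$ give $\|v-y\|\ge\rho(1-2N/\|x\|)$. Hence $r_A(y)\geq\rho$.

(iii) By (i) and (ii), $\Omega$ is the union of the interiors of the sets $\overline{A(B_N)}$, and it lies in $\mathcal B$. By Proposition 1.2(ii), $\mathcal A\setminus\Omega$ is covered by the boundaries of these closed sets. ∎

**Theorem 2.2** *Let $A$ be m-accretive on a Banach space $X$, and let $y\in X$. Assume that either*

(a) *$R(A)$ is dense, or*

(b) *$y\in\operatorname{int}\overline{R(A)}$ and $r_A(y)=0$.*

*Then*
$$r_A(y')\le r_A(y)+\kappa(y-y')\qquad\text{for all }y'\in\overline{R(A)}.\tag{2.1}$$

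*Proof.* We may assume $r_A(y)<\infty$. Choose $(x_n,v_n)\in A$ with $\|x_n\|\to\infty$ and $\|v_n-y\|\to r_A(y)$, and put $u_n=x_n/\|x_n\|$. Applying (1.1) with $\lambda=t\|x_n\|$, we obtain
$$\|u_n+t(v_n-w)\|\ge1-\frac{2N}{\|x_n\|}\qquad\text{for all }t>0,\ w\in\overline{A(B_N)}.\tag{2.2}$$
Consequently $\liminf_n\|u_n+t(v_n-w)\|\ge1$ for every $w\in R(A)$, and then for every $w\in\overline{R(A)}$. Given $h\in X$, it follows that
$$\liminf_n\|u_n+h\|\ge1-t\,r_A(y)\qquad\text{whenever }y-h/t\in\overline{R(A)}.$$
In case (a) let $t\to0$, and in case (b) take $t$ large. In both cases $(u_n)$ is asymptotically orthogonal.

Let $0<\rho<r_A(y')$. By Lemma 2.1(i), all the points $y'+\rho u_n$ lie in a single set $\overline{A(B_N)}$. For $s>0$ and $t=s/(1+s\rho)$,
$$u_n+t(v_n-y'-\rho u_n)=\frac{u_n+s(v_n-y')}{1+s\rho}.$$
So (2.2) gives
$$1+s\rho\le\limsup_n\|u_n+s(y-y')\|+s\,r_A(y).$$
Subtract $1$, divide by $s$ and take the infimum over $s$. We get $\rho\le\kappa(y-y')+r_A(y)$, which proves (2.1). ∎

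**Corollary 2.3** *Suppose that $\kappa=0$ and $A$ is m-accretive. If $\mathcal A$ is not meagre, then*
$$\operatorname{int}\mathcal A=\operatorname{int}\mathcal B=\operatorname{int}\overline{R(A)}=\Omega.$$
*If $R(A)$ is dense, then $r_A$ is constant.*

*Proof.* If $\mathcal A$ is not meagre, Lemma 2.1(iii) provides $y'\in\Omega$. By Theorem 2.2(b), $r_A$ then has no zero in $\operatorname{int}\overline{R(A)}$. Since $\Omega$ is open and $\Omega\subset\mathcal B\subset\mathcal A\subset\overline{R(A)}$, the equalities follow. The last assertion follows from Theorem 2.2(a). ∎

Thus both questions of Subsection 1.2 have positive answers when $\kappa=0$. We now turn to the construction.

**Definition 2.4** Let $q\le\|\cdot\|$ be a norm on $X$, not necessarily complete. A mapping $M:X\to X$ is *$q$-admissible* if $r_M\equiv0$ and
$$\|(x-Mx)-(x'-Mx')\|\le\|x-x'\|-q(Mx-Mx')\qquad(x,x'\in X).\tag{2.3}$$

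The condition $r_M\equiv0$ says that each $y$ is the limit of some sequence $Mx_n$ with $\|x_n\|\to\infty$. In particular, $R(M)$ is dense. The condition holds for every bounded linear operator with dense proper range, since such an operator is not bounded below. By (2.3), $M$ is 2-Lipschitz and
$$f(Mx-Mx')\ge q(Mx-Mx')\qquad\text{for all }x\neq x',\ f\in J_1(x-x').\tag{2.4}$$
If $M$ is $q$-admissible, so is $M-b$ for every $b\in X$.

**Example 2.5** Fix $\varepsilon>0$. For $x=(x_k)_{k\ge1}\in\ell_2$ put $\hat x(z)=\sum_kx_kz^{k-1}$. Let $X_\varepsilon$ and $Y_\varepsilon$ denote $\ell_2$ with the norm $\|x\|=\|x\|_2+q(x)$, where
$$q(x)=\varepsilon\sum_{k}2^{-k}|x_k|\quad\text{in }X_\varepsilon,\qquad q(x)=\frac\varepsilon2\int_0^1|\hat x(s)|\,ds\quad\text{in }Y_\varepsilon.$$
Note that $|\hat x(s)|\le\|x\|_2(1-s^2)^{-1/2}$. In both cases $q$ is a norm, $q\le\varepsilon\|\cdot\|_2$, and $q$ tends to zero along weakly null sequences by dominated convergence. Hence $\kappa=q$ by Proposition 1.4.

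Both spaces are uniformly convex. Indeed, let $a_n,b_n$ be unit vectors with $\|a_n+b_n\|\to2$. Then $\|a_n\|_2+\|b_n\|_2-\|a_n+b_n\|_2\to0$, so $a_n/\|a_n\|_2-b_n/\|b_n\|_2\to0$. Normalizing in $\|\cdot\|$ gives $a_n-b_n\to0$.

The norm of $Y_\varepsilon$ is also Fréchet differentiable away from $0$. For $x\ne0$ the analytic function $\hat x$ is nonzero almost everywhere, so $q$ has the Gâteaux derivative $h\mapsto\frac\varepsilon2\int_0^1\hat h\operatorname{sgn}\hat x$. This derivative is norm continuous in $x$ by dominated convergence.

The following mappings are $q$-admissible.

(a) On $Y_\varepsilon$, the operator $I-S$, where $Sx=(0,x_1,x_2,\dots)$. Since $\widehat{Sh}(s)=s\hat h(s)$, we have $\|Sh\|=\|h\|-q(h-Sh)$. The range of $I-S$ is dense and does not contain the first unit vector $e_1$.

(b) On $X_\varepsilon$, the mapping $M=I-P$, where $(Px)_k$ is the point of $[-k,k]$ nearest to $x_k$. Inequality (2.3) follows from
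$$|(Px-Px')_k|+|(Mx-Mx')_k|=|x_k-x'_k|.$$
Every finitely supported $y$ equals $Mx$ for a finitely supported $x$, and $M(x+ne_n)=y$ for large $n$. So $r_M$ vanishes on a dense set, hence everywhere.

(c) With $q=\|\cdot\|$, multiplication by the sequence $(1/k)$ on $\ell_1$, and multiplication by the variable on $L^1(0,1)$. Both have dense proper range and give equality in (2.3).

**Theorem 2.6** *Let $M$ be $q$-admissible on a Banach space $X$, and let $\omega:X\to[0,\infty)$ satisfy $|\omega(y)-\omega(y')|\le q(y-y')$. Then*
$$Ax=Mx+\omega(Mx)\,\frac{x}{1+\|x\|}$$
*defines a continuous m-accretive operator, which is Lipschitz if $\omega$ is bounded. Moreover:*

(i) *if $\omega(y)=0$, then $A^{-1}(y)=M^{-1}(y)$;*

(ii) *if $\omega(y)>0$, then $A^{-1}(y)$ consists of exactly one point;*

(iii) *$R(A)$ is dense and $r_A=\omega$.*

*Proof.* Put $Qx=x/(1+\|x\|)$. Then $\|Qx\|<1$ and
$$Qx-Qx'=\frac{x-x'+(\|x'\|-\|x\|)\,Qx'}{1+\|x\|}.$$
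Thus $Q$ is Lipschitz, which gives the continuity assertions. The formula also shows that $f(Qx-Qx')>0$ whenever $x\ne x'$ and $f\in J_1(x-x')$. Write
$$Ax-Ax'=(Mx-Mx')+\big(\omega(Mx)-\omega(Mx')\big)Qx+\omega(Mx')(Qx-Qx').$$
The middle term has norm at most $q(Mx-Mx')$. By (2.4),
$$f(Ax-Ax')\ge\omega(Mx')\,f(Qx-Qx')\ge0.\tag{2.5}$$
So $A$ is accretive, and it is m-accretive by Martin's theorem.

(i) If $Mx=y$, then clearly $Ax=y$. If $Ax=y$, then
$$\omega(Mx)\le q(Mx-y)=\omega(Mx)\,q(Qx).$$
Since $q(Qx)<1$, this forces $\omega(Mx)=0$, and so $Mx=y$.

(ii) For $t>0$, the strict contraction $x\mapsto(y+x-Mx)/(1+t)$ has a fixed point $x_t$. It depends continuously on $t$ and satisfies $Mx_t+tx_t=y$. For any $a\in X$, inequality (1.1) for $M$ gives $t\|x_t-a\|\le\|y-Ma-ta\|$. Hence
$$t\|x_t\|\le\|y-Ma\|+2t\|a\|.$$
Taking $a=0$ shows that $tx_t$ is bounded. Density of $R(M)$ shows that $tx_t\to0$ as $t\to0$. The continuous function
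$$t\mapsto t(1+\|x_t\|)-\omega(y-tx_t)$$
therefore tends to $-\omega(y)<0$ as $t\to0$, and to $+\infty$ as $t\to\infty$. At one of its zeros, $Ax_t=Mx_t+tx_t=y$.

Any solution $x'$ of $Ax'=y$ has $\omega(Mx')>0$, since otherwise $Mx'=y$ and $\omega(y)=0$. The last inequality in (2.5) is then strict for every $x\neq x'$. This proves uniqueness.

(iii) By (i) and (ii), $R(A)\supset R(M)$, so $R(A)$ is dense. Given $y$, choose $x_n$ with $\|x_n\|\to\infty$ and $Mx_n\to y$. Then $\|Ax_n-y\|\to\omega(y)$, so $r_A\le\omega$.

For the reverse inequality, fix $a\in X$. For $\|x\|>2\|a\|$ take $f\in J_1(x-a)$ and put $\theta=f(Qx)$. Then
$$0<\frac{\|x\|-2\|a\|}{1+\|x\|}\le\theta\le1,$$
and by (2.4),
$$\|Ax-Ma\|\ge q(Mx-Ma)+\theta\,\omega(Mx)\ge\theta\,\omega(Ma).$$
Letting $\|x\|\to\infty$ gives $r_A(Ma)\ge\omega(Ma)$. The continuous functions $r_A$ and $\omega$ thus agree on the dense set $R(M)$, hence everywhere. ∎

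**Theorem 2.7** *Let $X$ be $X_\varepsilon$, $Y_\varepsilon$, $\ell_1$ or $L^1(0,1)$. A function $\omega:X\to[0,\infty)$ equals $r_A$ for some m-accretive operator $A$ with dense range if and only if*
$$|\omega(y)-\omega(y')|\le\kappa(y-y')\qquad(y,y'\in X).$$
*Here $\kappa=q$ in the first two spaces, and $\kappa=\|\cdot\|$ in the last two.*

*Proof.* **Only if part.** This is Theorem 2.2(a).

**If part.** In each space Example 2.5 supplies a $q$-admissible mapping with $\kappa\le q$, so Theorem 2.6 applies.

It remains to identify $\kappa$ in $\ell_1$ and $L^1(0,1)$. There Theorem 2.6 realizes $\omega=\|\cdot\|$, so the only if part gives $\|\cdot\|\le\kappa$. ∎

We can now answer the two questions.

**Theorem 2.8** *Let $\varepsilon>0$.*

(i) *There is a Lipschitz m-accretive operator which maps $Y_\varepsilon$ bijectively onto $Y_\varepsilon\setminus\{0\}$. Both (A″) and (B″) hold at every $y\ne0$, and both fail at $0$.*

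(ii) *There is a Lipschitz m-accretive operator from $X_\varepsilon$ onto $X_\varepsilon$ whose zero set is unbounded. Condition (A″) holds at every $y$, and (B″) fails exactly at $0$.*

*Proof.* Apply Theorem 2.6 with $\omega=\min\{1,q\}$. For (i) take $Mx=x-Sx-e_1$, which has no zero. Explicitly,
$$Ax=x-Sx-e_1+\min\{1,\,q(x-Sx-e_1)\}\,\frac{x}{1+\|x\|}.$$
For (ii) take $M=I-P$, whose zero set is $\{x\in\ell_2:|x_k|\le k\text{ for all }k\}$. The assertions about (A″) and (B″) follow from Proposition 1.2. ∎

The omitted set need not be a point, or even closed. In the next theorem $E$ may be any compact set or any finite-dimensional subspace.

**Theorem 2.9** *Let $X$ be $X_\varepsilon$ or $Y_\varepsilon$. Let $E\subset X$ be $\sigma$-compact and closed for the norm $q$, and let $H\subset E$. There is an m-accretive operator $A$ with $R(A)=X\setminus H$ if and only if $H$ is a $G_\delta$ subset of $X$. In that case $A:X\to X$ can be chosen Lipschitz and injective, with $\mathcal A=\mathcal B=X\setminus H$.*

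*Proof.* **Only if part.** By Proposition 1.2(ii), $R(A)$ is an $F_\sigma$ set.

**If part.** We may assume $E\ne\emptyset$. We shall construct an injective $(q/3)$-admissible mapping $M$ with $R(M)\cap E=E\setminus H$.

*Step 1: a linear operator whose range contains $E$.* Let $\psi$ be bounded and analytic on $\{\operatorname{Re}\zeta>0\}$ and real on $(0,\infty)$. On $X_\varepsilon$, let $[\psi]$ be the operator which multiplies $x_k$ by $\psi(1/k)$. On $Y_\varepsilon$, let it multiply $\hat x(z)$ by $\psi(1-z)$ in the Hardy space $H^2$ of the disc. In both cases $\|[\psi]x\|_2\le\sup|\psi|\,\|x\|_2$.

For $t>0$ put $\psi_t(\zeta)=t/(t+\zeta)$. Then $|\psi_t|\le1$, and $[\psi_t]x\to0$ as $t\to0$ by dominated convergence. The convergence is therefore uniform on compact sets. Take increasing compact sets $K_j$ whose union is dense and contains $E$. Choose $0<t_j\le2^{-j}$ so that $\|[\psi_{t_j}]x\|_2\le2^{-j}$ on $K_j$. Put
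$$\varphi=\Big(1+\sum_j\psi_{t_j}\Big)^{-1},\qquad L=[\varphi].$$
The series converges locally uniformly and has positive real part. Hence $|\varphi|\le1$ and $|1-\varphi|\le1$. Also $0<\varphi<1$ on $(0,\infty)$, and $\varphi(\zeta)\to0$ as $\zeta\downarrow0$. It follows that $L$ is injective, $\|h-Lh\|_2\le\|h\|_2$, and $q(h-Lh)=q(h)-q(Lh)$. Thus
$$\|h-Lh\|\le\|h\|-q(Lh).\tag{2.6}$$

For $x\in\bigcup_jK_j$, the series $x+\sum_j[\psi_{t_j}]x$ converges, and $L$ maps its sum to $x$. So $R(L)$ is dense and contains $E$. The Hilbert adjoint $L^*$ has the eigenvalues $\varphi(1/k)\to0$. The eigenvectors are $e_k$ in $X_\varepsilon$, and $(1,s,s^2,\dots)$ with $s=1-1/k$ in $Y_\varepsilon$. Hence $L$ is not onto. It is therefore not bounded below, and $r_L\equiv0$.

*Step 2: a series which detects $H$.* Since $H$ is $G_\delta$ and $E$ is $\sigma$-compact, $E\setminus H$ is the union of an increasing sequence of compact sets $F_n$. Write $\operatorname{dist}_q$ for distance in the norm $q$, with $\operatorname{dist}_q(y,\emptyset)=\infty$. Put $\nu_0=0$ and, for $m\geq1$,
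$$\nu_m(y)=\sum_{n=1}^m\min\{1,\ m\operatorname{dist}_q(y,F_n)\},\qquad g_m=\big(\nu_m-\nu_{m-1}+2^{-m}\big)^{1/2}.$$
The sets $F_n$ are $q$-closed, so $\nu_m(y)$ increases to the number of indices $n$ with $y\notin F_n$. Consequently
$$\sum_mg_m(y)^2<\infty\iff y\in E\setminus H.\tag{2.7}$$
Each $g_m$ is bounded and Lipschitz for $q$. Let $C_m$ bound both its supremum and its Lipschitz constant.

The point $0$ belongs to the spectrum of $|L|=(L^*L)^{1/2}$ and is not an eigenvalue. We can therefore choose disjoint intervals in $(0,\infty)$, approaching $0$ as fast as we wish, whose spectral projections $\Pi_m$ are nonzero. Take $z_m\in R(\Pi_m)$ with $\|z_m\|_2=1$, the intervals being chosen so that $\sum_mC_m\|Lz_m\|\le1/3$. Define
$$G(y)=\sum_mg_m(y)\,Lz_m.$$
Then
$$\|G(y)-G(y')\|\le\tfrac13\,q(y-y').\tag{2.8}$$

If $\sum_m g_m(y)^2<\infty$, then $G(y)\in R(L)$, because the $z_m$ are orthonormal. Conversely, suppose $G(y)=Lx$. Then $|L|\big(x-\sum_{i\le n}g_i(y)z_i\big)\to0$ as $n\to\infty$. Applying $\Pi_m$ and using the injectivity of $|L|$, we get $\Pi_mx=g_m(y)z_m$. So $\sum_m g_m(y)^2\le\|x\|_2^2$. By (2.7),
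$$G(y)\in R(L)\iff y\in E\setminus H.\tag{2.9}$$

*Step 3: the operator.* By (2.8), $I+G$ is a homeomorphism of $X$. Put $M=(I+G)^{-1}L$. This mapping is injective, and $r_M\equiv0$ because $r_L\equiv0$.

Given $x,x'$, write $h=x-x'$, $w=Mx-Mx'$ and $d=G(Mx)-G(Mx')$. Then $w=Lh-d$ and $q(d)\le\|d\|\le q(w)/3$. By (2.6),
$$\|h-w\|\le\|h\|-q(Lh)+\|d\|\le\|h\|-q(w)+2\|d\|\le\|h\|-\tfrac13q(w).$$
So $M$ is $(q/3)$-admissible. A point $y$ belongs to $R(M)$ exactly when $y+G(y)\in R(L)$. Since $E\subset R(L)$, (2.9) gives $R(M)\cap E=E\setminus H$.

Apply Theorem 2.6 with $\omega=\frac13\min\{1,\operatorname{dist}_q(\cdot,E)\}$, which vanishes exactly on $E$. The resulting operator is Lipschitz and injective, and its range is $(X\setminus E)\cup(E\setminus H)=X\setminus H$. Proposition 1.2 gives $\mathcal A=\mathcal B=R(A)$. ∎

For example, the range of an m-accretive operator on $Y_\varepsilon$ can omit exactly the irrational multiples of $e_1$. It cannot omit exactly the rational multiples.

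We do not know whether every space with $\kappa\ne0$ carries an operator for which the conclusion of Corollary 2.3 fails.

## 3. Application to fixed point theory

If $T:X\to X$ is nonexpansive, then $A=I-T$ is m-accretive and $\operatorname{Fix}(T+y)=A^{-1}(y)$. In the other direction, if $A$ is m-accretive and $T=(I+A)^{-1}$, then
$$\operatorname{Fix}(T+y)=y+A^{-1}(y).\tag{3.1}$$

**Corollary 3.1** (i) *Suppose that $X$ has the FPP and $\kappa=0$. Let $T:X\to X$ be nonexpansive. If $T+y$ has a fixed point for all $y$ in a neighbourhood of $0$, apart from a meagre set, then $\operatorname{Fix}(T)$ is nonempty and bounded.*

(ii) *For every relatively compact $G_\delta$ set $H\subset Y_\varepsilon$ there is a nonexpansive $T:Y_\varepsilon\to Y_\varepsilon$ such that $T+y$ has no fixed point for $y\in H$, and exactly one for $y\notin H$.*

(iii) *Every infinite-dimensional Banach space $X$ with a Schauder basis has an equivalent norm for which some nonexpansive $T:X\to X$ has no fixed point, while $T+y$ has exactly one for each $y\ne0$.*

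*Proof.* (i) For $A=I-T$, the range is not meagre and $0\in\operatorname{int}\overline{R(A)}$. So $0\in\mathcal B$ by Corollary 2.3, and Proposition 1.2 applies.

(ii) Combine Theorem 2.9, for $E=\overline H$, with (3.1).

(iii) Normalize the basis. Let $x_k$ be the coordinates of $x$, and let $P_n$ be the partial sum projections, with $P_0=0$. Put
$$|x|=\sup_{n\ge0}\|x-P_nx\|,\qquad q(x)=\sum_k2^{-k}|x_k|,\qquad L=\sum_{n\ge1}2^{-n}P_n,$$
and give $X$ the equivalent norm $|\cdot|+q$. Each $I-P_n$ is nonexpansive for $|\cdot|$, and hence so is $I-L$. Since $(Lx)_k=2^{1-k}x_k$, we also have $q(x-Lx)=q(x)-q(Lx)$. Finally, $L$ is compact with dense range, so it is not onto. Thus $L$ is $q$-admissible. Choose $b\notin R(L)$, apply Theorem 2.6 to $M=L-b$ and $\omega=q$, and use (3.1). ∎

We end with a converse to the boundedness of solution sets proved in [5], for which no basis is needed. The renorming is Kottman's [9]. The mapping is a retraction onto an unbounded tree without rays, suggested by the fixed point theorem of Espínola and Kirk [4] for such trees.

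**Theorem 3.2** *A Banach space $X$ is infinite-dimensional if and only if, for some equivalent norm, there is a nonexpansive $T:X\to X$ such that $I-T$ is onto and $\operatorname{Fix}(T)$ is unbounded.*

*Proof.* **If part.** In finite dimensions $\kappa=0$ for every norm, so Corollary 3.1(i) excludes such a mapping.

**Only if part.** Take a normalized basic sequence $(u_n)$, and extend its coefficient functionals to a bounded sequence $(f_n)$ in $X^*$. The equivalent norm
$$|x|=\max\Big\{\|x\|,\ \sup_{n\ne m}|f_n(x)-f_m(x)|\Big\}$$
satisfies $|u_n|=1$ and $|nu_n-mu_m|=n+m$ for $n\ne m$. Put $\phi_n(x)=\max\{0,\,n-|x-nu_n|\}$. If $n\ne m$, $\phi_n(x)>0$ and $\phi_m(x')>0$, the triangle inequality gives
$$\phi_n(x)+\phi_m(x')\le|x-x'|.\tag{3.2}$$
In particular, at most one $\phi_n$ is nonzero at any point. Define $Tx=\sum_n\phi_n(x)u_n$. This mapping is nonexpansive, by (3.2) and because each $\phi_n$ is 1-Lipschitz. It fixes every point $nu_n$.

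Let $y\in X$. If $Ty=0$, then $(I-T)y=y$. Otherwise $\phi_n(y)>0$ for some $n$. The function $t\mapsto\phi_n(y+tu_n)-t$ is positive at $0$ and nonpositive at $n$, so it has a zero $t>0$. For $x=y+tu_n$ we have $Tx=tu_n$, and therefore $(I-T)x=y$. ∎
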